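# The Price of a Single Change in Online Learning with Costly Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with costly features, existing regret bounds charge each change point as if the whole model had been replaced. We ask how far they improve when each change point alters just one number. With free features, $\Upsilon$ such changes cost about $\sqrt{\Upsilon T}$ over $T$ rounds, whatever the number $D$ of features. With costly features, we prove a lower bound of order $\min\{\Upsilon^{2/5}T^{3/5},\,2^{D/2}\sqrt{\Upsilon T}\}$. If the states that occur have comparable probabilities, this is the minimax regret, up to the initial learning cost and factors polynomial in $D$ and logarithms. Hence the best exponent of $T$ compatible with a polynomial dependence on $D$ is $3/5$. An algebraic example shows that the condition on the probabilities is needed: without it, the exponent lies between $11/18$ and $2/3$.

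## I. Introduction

An agent who pays for side information must learn both what to observe and how to act. In a changing environment, she must also revisit these decisions. Ghoorchian, Kortukov, and Maghsudi [1] model this as the non-stationary costly contextual (NCC) bandit problem. For $A$ actions and $\Upsilon$ change points, their regret bound has leading term $\tilde O(\sqrt{A\Psi_{tot}}\,\Upsilon^{1/3}T^{2/3})$. The number $\Psi_{tot}$ of partial state vectors is already $3^D$ for binary features.

Many changes are local. For instance, one type of user loses interest in one item, or one test becomes more expensive. If features are free, a local change is cheap. Running the switching-bandit algorithm of [2] separately in each of $N$ states gives regret $\tilde O(\sqrt{A(N+\Upsilon)T})$, so the size of the model is paid for only once.

In this paper, we show that this fails when features are costly. A single altered mean reward can make any one of exponentially many observation sets optimal. The agent can search among these sets, or she can buy every feature and inspect the states individually. The balance between these options produces the exponent $3/5$. We prove a matching upper bound for balanced state distributions, in which changes may accumulate and the state distribution and costs are unknown.

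### A. Related Works

The stationary problem is due to Atan and van der Schaar [3]. The reduction of Wei and Luo [4] turns optimistic stationary algorithms into algorithms with $\sqrt{\Upsilon T}$ regret, but it multiplies that rate by the full stationary coefficient. Our lower bound shows that an exponential coefficient is unavoidable at this rate, even for single changes. Local changes with freely observed contexts or users are studied in [5], [6]. We know of no earlier bounds for local changes with costly features.

Informative but expensive decisions are a known source of $T^{2/3}$ lower bounds [7], [8]. Our change-of-measure argument follows that pattern. The exponent differs because buying more features also isolates a rare state, which reduces the noise.

Our upper bound builds on the information-theoretic analysis of Thompson sampling [9], its compressed, non-stationary, and chained versions [10]–[12], and minimax duality as used in [13]. The additional step is to compress the environment to the trajectories of randomly sampled rewards, a variant of Maurey's empirical method [14]. Our last example borrows the use of polynomials to build sparse, nearly orthogonal vectors [15].

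Section II defines the model, Section III describes the strategy, and Section IV states the results. Section V concludes, and the Appendix contains the proofs.

## II. Problem Formulation

We use the model of [1]. There are $A\ge2$ actions and $D$ features with finite alphabets, whose product is $\mathcal X$. At time $t$, a state $\phi_t\in\mathcal X$ is drawn from a fixed distribution $p$. The agent chooses a *policy* $\pi_t=(\mathcal I_t,h_t)$. She observes the restriction $\psi_t$ of $\phi_t$ to $\mathcal I_t$, and she pays and observes a cost $c_t[i]\in[0,1]$ for each $i\in\mathcal I_t$. She then plays $a_t=h_t(\psi_t)$ and receives a reward $r_t\in[0,1]$ with mean $\bar r_t(a_t,\phi_t)$.

The costs have means $\bar c_t[i]$ and are independent of each other, the state, and the reward. Draws in different rounds are independent, and all means are fixed in advance.

We write $\phi\sim\psi$ if $\phi$ extends the partial state $\psi$. The gain of a policy and the regret are
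$$\rho_t^{(\mathcal I,h)}=\sum_\phi p(\phi)\,\bar r_t\big(h(\phi|_{\mathcal I}),\phi\big)-\sum_{i\in\mathcal I}\bar c_t[i],\qquad \mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_\pi\rho_t^\pi-\rho_t^{\pi_t}\Big].$$

An environment has *$\Upsilon$ local changes* if it has at most $\Upsilon$ change points, each altering just one of the numbers $\bar r_t(a,\phi)$ or $\bar c_t[i]$. We call $p$ *$\kappa$-balanced* if its nonzero values are within a factor $\kappa$ of each other. For example, sampling uniformly from a population with distinct feature vectors is $1$-balanced.

Let $\mathcal R^*_\kappa$ be the minimax regret over environments with $\Upsilon$ local changes and a $\kappa$-balanced $p$ supported on at most $N$ states, for the worst choice of alphabets. The agent knows the alphabets and $T,\Upsilon,N,\kappa$. Define
$$F(x)=\min\Big\{(Ax)^{2/5}T^{3/5},\ \sqrt{\min\{N,2^D\}\,AxT}\Big\},$$
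$$L=\Upsilon+AN,\qquad \ell=D+\log(\kappa ANT).$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## III. Decision-Making Strategy

The agent first buys all features for a short period, to find the support of $p$. By minimax duality, it then suffices to perform well under every prior on environments (see Appendix A). Given a prior, we use the following strategy.

**Algorithm 1: Posterior sampling with probes**

*Input:* a probing rate $\gamma\in[1/(2T),1/2]$. At each time $t$:

1. Compute the posterior law $\lambda_t$ of the currently optimal policy $\pi_t^*$, with ties broken by a fixed rule.
2. With probability $\gamma$, *probe*: buy all features and play a uniformly random action.
3. Otherwise, follow a policy drawn from $\lambda_t$.

## IV. Theoretical Analysis

We begin with the lower bound.

**Theorem 1.** *If $\Upsilon\ge1$ and $T\ge A\Upsilon$, then*
$$\mathcal R_1^*=\Omega\big(F(\Upsilon)/\log T\big).$$
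*This holds even if the agent knows $p$, the costs, and the times at which changes can occur.*

*Proof.* See Appendix D.1. ∎

To see where the exponent comes from, hide an improvement $\varepsilon$ to one of $K$ observation sets in a state of probability about $1/K$. Trying the sets takes $K/\varepsilon^2$ rounds, each losing $\varepsilon$. Probing takes $1/(K\varepsilon^2)$ rounds, each losing a constant. For $K=\varepsilon^{-1/2}$, both options cost $\varepsilon^{-3/2}$. Ignoring the change for $\tau$ rounds costs $\varepsilon\tau$, and all three costs equal $\tau^{3/5}$ when $\varepsilon=\tau^{-2/5}$.

Take $A=2$, $N=2^D$, and $T=2\cdot32^D\Upsilon$ in Theorem 1. It follows that a guarantee of order $\Upsilon^{1-\alpha}T^\alpha$ needs a coefficient $\Omega(2^{(3-5\alpha)D}/\log T)$, which is exponential for every $\alpha<3/5$. The next theorem shows that this threshold is exact.

**Theorem 2.** *For all values of the parameters,*
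$$\mathcal R^*_\kappa=O\big(\sqrt\kappa\,\ell^2F(\Upsilon+AN)\big).$$

*Proof.* See Appendix D.2. ∎

Thus $F(\Upsilon)$ is the minimax regret for $AN\le\Upsilon\le T/A$, up to a factor $O(\sqrt\kappa\,\ell^3)$. Compared with [1], the exponent falls from $2/3$ to $3/5$, and the number of changes is no longer multiplied by an exponential factor.

One might expect the balance condition to be an artifact of the proof. It is not, because changes in rare states can cancel the evidence left by changes in common ones.

**Theorem 3.** *Allow $p$ to be arbitrary, and take $N=|\mathcal X|$ and $\ell=D+\log(ANT)$.*

*(i) Some agent has regret $O\big(\ell^2(AL)^{1/3}T^{2/3}\big)$ in every environment with $\Upsilon$ local changes.*

*(ii) Let $A=2$ and $0\le\alpha<11/18$. There is $b>1$ with the following property. For infinitely many $D$, there are alphabets and integers $A|\mathcal X|\le\Upsilon\le T\le2^{O(D)}$ such that every agent has regret at least $b^D\Upsilon^{1-\alpha}T^\alpha$ in some environment with $\Upsilon$ local changes.*

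*Proof.* See Appendix D.3. ∎

## V. Conclusion

Costly features make even the smallest changes expensive. For balanced state distributions, we determined their minimax cost. It scales as $\Upsilon^{2/5}T^{3/5}$ until $T/(A\Upsilon)$ reaches $\min\{N,2^D\}^5$, and as $\sqrt{\Upsilon T}$ afterwards. For arbitrary distributions, we have only located the exponent in $[11/18,2/3]$. Our upper bounds are existence results that use knowledge of $\Upsilon$, and we make no claim about computational efficiency.

## VI. Appendix

### A. Reduction to a Bayesian Problem

The regret of one round is at most $D+1$, so the upper bounds are trivial if $T\le AL$. Assume $T>AL$. Then $\sqrt{ALT}\le F(L)\le T$.

*Support.* Each state in the support has probability at least $1/(\kappa N)$. Hence $\lceil\kappa N\log(NT)\rceil$ probes reveal the support $\mathcal X_0$ with probability at least $1-1/T$. These probes and the failure event cost
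$$O(D\min\{T,\kappa N\ell\})=O(\ell^{3/2}\sqrt{\kappa NT}).$$
We therefore assume that $\mathcal X_0$ is known. Since the claimed bound increases with $N$, we also take $N=|\mathcal X_0|$. Then
$$\theta_t(\phi,a):=Np(\phi)\bar r_t(a,\phi)\in[0,\kappa].$$

*Discretization.* The agent replaces each observed reward or cost by a Bernoulli variable with that mean. Round every $\theta_t(\phi,a)$ and $\bar c_t[i]$ down to a multiple of $T^{-2}$, keeping $p$ fixed. This creates no change points. It moves each gain, and each round's observation law in total variation, by at most $(D+1)T^{-2}$. The regret of any strategy therefore moves by $O(D^2)$, and we may consider only rounded environments.

*Duality.* There are now finitely many deterministic strategies, and the regret is bounded. By the minimax theorem, the minimax regret equals the supremum of the optimal Bayesian regret over finitely supported priors. It remains to analyze Algorithm 1 under any such prior.

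### B. Notations

An *entry* is a pair $(\phi,a)$ with $\phi\in\mathcal X_0$. For real functions on entries, set
$$\langle u,v\rangle=\frac1N\sum_{\phi,a}u(\phi,a)v(\phi,a),\qquad\|v\|^2=\langle v,v\rangle,\qquad \|v\|_M^2=\langle v,Mv\rangle.$$

A *cell* is a pair $e=(\psi,a)$, where $\psi$ extends to a state in $\mathcal X_0$. There are at most $AN2^D$ cells. Let $x_e$ be the indicator of $\{(\phi,a):\phi\sim\psi\}$, and let $\omega_e=\|x_e\|^2$. For $\pi=(\mathcal I,h)$, write $e\in\pi$ if $\psi$ has domain $\mathcal I$ and $a=h(\psi)$. Define
$$g_\pi=\sum_{e\in\pi}x_e,\qquad \mathsf P_\pi v=\sum_{e\in\pi}\frac{\langle x_e,v\rangle}{\omega_e}x_e.$$
Then $g_\pi$ is $\{0,1\}$-valued, $\sum_{e\in\pi}\omega_e=1$, and $\mathsf P_\pi$ is an orthogonal projection of rank at most $N$. The expected reward of $\pi$ is $\langle g_\pi,\theta_t\rangle$.

Let $\mathcal H_t$ be the history before time $t$, and let $\mathbb E_t$ denote expectation given $\mathcal H_t$. Put
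$$\nu_t=\theta_t-\mathbb E_t\theta_t,\qquad M_t=\sum_\pi\lambda_t(\pi)\mathsf P_\pi+\frac\gamma A\,\mathrm{Id}.$$

For $q\in\{1,\frac12,\frac14,\dots\}$, the *panel* $J_q$ contains each entry independently with probability $q$. Panels are used only in the analysis, and they are independent of the environment and the play. Let $Z_q$ consist of $J_q$ and the trajectories $(\theta_t(j))_{t\le T}$ for $j\in J_q$. Finally, set
$$\nu_t^q=\mathbb E[\nu_t\mid\mathcal H_t,Z_q],\qquad s_t(q)^2=\mathbb E_t\|\nu_t^q\|_{M_t}^2,\qquad\sigma_t^2=\mathbb E_t\|\nu_t\|^2.$$
Note that $\nu_t^1=\nu_t$ and $\sigma_t\le\sqrt{A/\gamma}\,s_t(1)$.

### C. Auxiliary Results

**Lemma 1** ([16, Ch. 2]). *For discrete distributions, $\mathrm{KL}(\mu\|\mu')\ge\sum(\sqrt\mu-\sqrt{\mu'})^2$ and $\mathrm{KL}(\mu\|\mu')\ge2\,\mathrm{TV}(\mu,\mu')^2$. For Bernoulli distributions with means $x$ and $y$, the divergence is at most $(x-y)^2/(y(1-y))$.*

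**Lemma 2** (Sudakov's inequality [17, Ch. 13]). *Let $\mathcal V$ be a finite subset of a Euclidean space, let $\xi$ be a standard Gaussian vector, and let $W=\mathbb E\max_{v\in\mathcal V}\langle v,\xi\rangle$. For each $n>0$, some subset of $\mathcal V$ of size at most $e^n$ is within distance $O(W/\sqrt n)$ of every point of $\mathcal V$.*

**Lemma 3** (Bernstein's maximal inequality [17, Ch. 2]). *Suppose each of $Y_1,\dots,Y_m$ is a sum of independent centered variables, bounded by $b$ in absolute value and with total variance at most $v$. Then*
$$\mathbb E\max_j|Y_j|\le\sqrt{2v\log(2m)}+\tfrac b3\log(2m).$$

### D. Main Results

Both lower bounds use the following *baseline* environment.

- There are binary features of a common deterministic cost $c$. There is also an *index* feature of cost $1$, which takes a different value in each state of the support.
- A set of *healthy* states has probability $1/2$. In these states, all binary features equal $1$.
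- Rewards are Bernoulli. One *safe* action has mean $1/2$ everywhere. The other $A-1$ actions are *risky*, with mean $3/4$ in healthy states and $1/4$ elsewhere.

For a set $\mathcal I$ of binary features, let $\psi_{\mathcal I}$ be the all-ones partial state on $\mathcal I$. Let $u(\mathcal I)$ be the probability that the state is unhealthy and extends $\psi_{\mathcal I}$. It is optimal to play a risky action on $\psi_{\mathcal I}$ and the safe action elsewhere. The best gain with $\mathcal I$ is therefore
$$V(\mathcal I)=\tfrac58-\tfrac14u(\mathcal I)-c|\mathcal I|.\tag{1}$$
Sets containing the index have negative gain, whereas $V(\emptyset)=1/2$.

**Lemma 4.** *Let $\mathcal G$ be a family of $K\ge2$ sets of binary features, and let $0<\Delta\le1/8$ and $B\ge1$. Assume the following.*

*(a) Every $S\in\mathcal G$ has $V(S)=V_0$, and every other set of binary features has $V\le V_0-\Delta$.*

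*(b) There are functions $f_S$ on states, vanishing on healthy states, such that for all $S,S'\in\mathcal G$,*
$$\sum_{\phi\sim\psi_{S'}}p(\phi)f_S(\phi)=\mathbb 1\{S=S'\},\qquad \max_\phi\sum_{S\in\mathcal G}f_S(\phi)^2\le B.$$

*For an integer $\tau\ge1$, put*
$$\varepsilon=\min\Big\{\tfrac1{20}\sqrt{K(A-1)/\tau},\ \Delta/B\Big\}.$$
*For $S\in\mathcal G$ and a risky action $a$, let the alternative $(S,a)$ add $\varepsilon f_S$ to $\bar r(a,\cdot)$. Then every strategy has $\tau$-round regret at least $\varepsilon\tau/4$ in the baseline or in some alternative.*

*Proof.* We have $|\varepsilon f_S|\le\Delta\le1/8$. Thus all mean rewards lie in $[1/8,3/4]$, and the safe action remains best whenever a zero is observed.

Call a policy *$(S,a)$-good* if it observes $S$ and plays $a$ on $\psi_S$. In alternative $(S,a)$, some good policy gains $V_0+\varepsilon$. Every policy that is not good gains at most $V_0$. For sets in $\mathcal G$ this follows from (b), and for other sets it follows from the gap $\Delta$.

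Call a round *regular* if $\mathcal I_t\in\mathcal G$ and either $\psi_t=\psi_{\mathcal I_t}$ or $a_t$ is safe. In the baseline, a policy loses at least $\Delta$ times its probability of producing an irregular round. Suppose that the baseline regret is below $\varepsilon\tau/4$. Then the expected number of irregular rounds in the baseline is at most $\varepsilon\tau/(4\Delta)\le\tau/(4B)$.

Let $\mathbb P_0$ and $\mathbb P_{S,a}$ be the laws of the history, and let $\bar f_S(\psi)=\mathbb E[f_S(\phi)\mid\phi\sim\psi]$. The chain rule and Lemma 1 give
$$\sum_{S,a}\mathrm{KL}(\mathbb P_0\|\mathbb P_{S,a})\le10\varepsilon^2\,\mathbb E_0\sum_{t\le\tau}\mathbb 1\{a_t\text{ is risky}\}\sum_S\bar f_S(\psi_t)^2.$$
In a regular round with a risky action, the inner sum equals $p(\psi_t)^{-2}\le4$, where $p(\psi_t)$ is the probability of the observed partial state. In any round it is at most $B$, by Jensen's inequality. The right side is therefore at most $42.5\,\varepsilon^2\tau$.

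Averaged over the $K(A-1)$ alternatives, the divergence is at most $1/8$, so the average total variation distance is at most $1/4$. A policy is good for at most one alternative. Hence the expected number of $(S,a)$-good rounds under $\mathbb P_0$ averages at most $\tau/2$. Under some $\mathbb P_{S,a}$, that number is then at most $3\tau/4$, and the regret is at least $\varepsilon\tau/4$. ∎

We apply this lemma to consecutive blocks of rounds. Once the environments of the earlier blocks are fixed, the agent's behavior in the next block is a randomized strategy, and the lemma supplies an environment for that block. The resulting sequence is fixed before play begins.

#### 1) Proof of Theorem 1

Put $K_0=\min\{N,2^D,(T/(A\Upsilon))^{1/5}\}$, so that $F(\Upsilon)=\sqrt{K_0A\Upsilon T}$. Use $\lceil\Upsilon/2\rceil$ blocks of length
$$\tau=\lfloor T/\Upsilon\rfloor-1\ge T/(3\Upsilon).$$
Each block will differ from a common baseline in at most one mean reward. Separate consecutive blocks by one baseline round, and keep the last environment until time $T$. This uses at most $\Upsilon$ local changes. It suffices to force regret $\Omega(\sqrt{K_0A\tau}/\log T)$ in one block.

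If $K_0<128$, use a single state and zero costs. By [18, Theorem 5.1 and its proof], raising one of $A$ Bernoulli means from $1/2$ forces regret $\Omega(\min\{\tau,\sqrt{A\tau}\})$. This suffices because $\tau\ge A/3$.

Otherwise, let
$$d=\lfloor\log_2K_0\rfloor-3\ge4,\qquad k=\lfloor d/2\rfloor,\qquad K=\tbinom dk=\Theta(K_0/\sqrt d).$$
Use $d$ binary features and the index. Any remaining features are constant and cost $1$, so buying them is dominated. Let $\mathcal G$ consist of all $k$-sets of binary features. Let $p$ be uniform on the following states:

- For each $S\in\mathcal G$, there is one unhealthy state $\phi_S$ whose ones are exactly $S$.
- There are $K'$ further unhealthy states, containing each pattern with exactly two zeros $\lceil K/\binom d2\rceil$ times. Here $K\le K'\le2K$.
- There are $K+K'$ healthy states.

The total number of states is $N'=2(K+K')\le6K\le N$.

For $|\mathcal I|=j$, we have $u(\mathcal I)=u_j$, where
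$$u_j=\frac{K'}{N'}\cdot\frac{\binom{d-j}2}{\binom d2}+\frac1{N'}\binom{d-j}{d-k}.$$
Both terms are nonincreasing and convex in $j$. Since $K'/N'\ge1/4$, the second differences of $u_j$ are at least $1/(2d^2)$.

Choose $c=(u_{k-1}-u_{k+1})/8$. By (1), $V$ is concave in $j$, and its value at $k$ exceeds its values at $k\pm1$ by $(u_{k-1}-2u_k+u_{k+1})/8$. Thus (a) holds with $\Delta=1/(16d^2)$.

For $S,S'\in\mathcal G$, the state $\phi_S$ extends $\psi_{S'}$ exactly when $S=S'$. Thus (b) holds with $f_S=N'\,\mathbb 1\{\phi=\phi_S\}$ and $B=36K^2$. Each alternative changes one mean reward.

Since $\tau\ge AK_0^5/3$,
$$\frac\Delta B=\Omega\Big(\frac1{dK_0^2}\Big)=\Omega\Big(\frac1d\sqrt{\frac{K_0A}\tau}\Big).$$
The other term defining $\varepsilon$ obeys the same lower bound. Lemma 4 gives regret $\Omega(\sqrt{K_0A\tau}/d)$ per block, and $d=O(\log T)$. ∎

#### 2) Proof of Theorem 2

We need three lemmas. The first shows that the agent quickly learns whatever a small panel could tell her.

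**Lemma 5.** $\sum_t\mathbb E\,s_t(q)=O(\sqrt{\kappa qL\ell T})$.

*Proof.* A rounded trajectory with $k$ changes has a prefix code of length $O((1+k)\ell)$. Each entry belongs to $J_q$ with probability $q$, and $J_q$ is independent of the play. Writing $\mathbb I$ for mutual information and $\mathbb H$ for entropy, we obtain
$$\mathbb I(Z_q;\mathcal H_{T+1})\le\mathbb H(Z_q\mid J_q)=O(qL\ell).\tag{2}$$

Given $\mathcal H_t$, the policy $\pi_t$ is independent of the environment and $Z_q$. For $e=(\psi,a)\in\pi_t$, the outcome $(\psi_t,r_t)=(\psi,1)$ has probability $\langle x_e,\theta_t\rangle$ given the environment. By Lemma 1, the information about $Z_q$ gained in round $t$ is at least
$$\mathbb E_t\sum_{e\in\pi_t}\Big(\sqrt{\langle x_e,\mathbb E_t\theta_t+\nu_t^q\rangle}-\sqrt{\langle x_e,\mathbb E_t\theta_t\rangle}\Big)^2.\tag{3}$$
Both inner products lie in $[0,\kappa\omega_e]$, so (3) is at least $\mathbb E_t\|\mathsf P_{\pi_t}\nu_t^q\|^2/(4\kappa)$.

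The projections of the $A$ probing policies average to $\mathrm{Id}/A$, which gives $\mathbb E_t\mathsf P_{\pi_t}\succeq M_t/2$. Hence (3) is at least $s_t(q)^2/(8\kappa)$. Sum over $t$, and apply the chain rule, (2), and the Cauchy–Schwarz inequality. ∎

The second lemma shows that a panel predicts the rewards of any small set of policies. For a set $\mathcal U$ of policies, write $|v|_{\mathcal U}=\max_{\pi\in\mathcal U}|\langle g_\pi,v\rangle|$.

**Lemma 6.** *Let $\mathcal U$ be determined by $\mathcal H_t$, and put $\beta=\sqrt{\log(2|\mathcal U|)/(Nq)}$. Then*
$$\mathbb E_t|\nu_t-\nu_t^q|_{\mathcal U}\le6\beta\sigma_t.$$

*Proof.* We may assume $\sigma_t>0$. Put $b=\sigma_t/\beta$. Obtain $\nu'$ from $\nu_t$ by setting to zero all coordinates of absolute value above $b$. Then $|\nu_t-\nu'|_{\mathcal U}\le\|\nu_t\|^2/b$.

Let $\tilde\nu=\nu'\,\mathbb 1_{J_q}/q$, which is a function of $(\mathcal H_t,Z_q)$. Conditioning on $\mathcal H_t$ and $\nu_t$ leaves the law of $J_q$ unchanged. Each $\langle g_\pi,\nu'-\tilde\nu\rangle$ is then a sum of independent centered terms, bounded by $b/(Nq)$ and with total variance at most $\|\nu_t\|^2/(Nq)$. Lemma 3 gives
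$$\mathbb E_t|\nu_t-\tilde\nu|_{\mathcal U}\le\frac{\sigma_t^2}b+\sqrt2\,\beta\sigma_t+\frac{b\beta^2}3\le3\beta\sigma_t.$$
Since $\nu_t^q-\tilde\nu=\mathbb E[\nu_t-\tilde\nu\mid\mathcal H_t,Z_q]$, Jensen's inequality gives the same bound for $\nu_t^q-\tilde\nu$. Add the two bounds. ∎

The third lemma supplies the small sets of policies.

**Lemma 7.** *We have*
$$\mathbb E_t\|g_{\pi_t^*}\|^2_{M_t^{-1}}\le A\min\{N,2^D\}.\tag{4}$$
*Moreover, for each $n\ge\ell$, there is a set $\mathcal U$ of policies, determined by $\mathcal H_t$, with $\log(2|\mathcal U|)=O(n)$ and*
$$\mathbb E_t\min_{\pi\in\mathcal U}\|g_{\pi_t^*}-g_\pi\|^2_{M_t^{-1}}=O(AN\ell/n).\tag{5}$$

*Proof.* Write $M=M_t$ and
$$\Lambda(\pi)=\operatorname{tr}(\mathsf P_\pi M^{-1})=\sum_{e\in\pi}\|x_e\|_{M^{-1}}^2/\omega_e.$$
The definition of $M$ gives $\mathbb E_t\Lambda(\pi_t^*)\le AN$ and $\Lambda(\pi)\le AN/\gamma$. By the Cauchy–Schwarz inequality,
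$$\|g_\pi\|_{M^{-1}}\le\sum_{e\in\pi}\|x_e\|_{M^{-1}}\le\sqrt{\Lambda(\pi)}.\tag{6}$$
This proves the bound $AN$ in (4).

Let $\lambda_e$ be the posterior probability that $e\in\pi_t^*$. Then $\|v\|_M^2\ge\sum_e\lambda_e\langle x_e,v\rangle^2/\omega_e$ for all $v$. By the Cauchy–Schwarz inequality, $\|g_\pi\|^2_{M^{-1}}\le\sum_{e\in\pi}\omega_e/\lambda_e$ whenever $\lambda_t(\pi)>0$. The posterior average of this bound is at most $\sum_e\omega_e=A2^D$. This completes (4).

For (5), let $i(\pi)$ be the least integer $i\ge0$ with $\Lambda(\pi)\le4^iAN$. It takes $O(\ell)$ values, and $\mathbb E_t4^{i(\pi_t^*)}\le5$. For a standard Gaussian vector $\xi$, (6) gives
$$\langle M^{-1/2}g_\pi,\xi\rangle\le\sqrt{\Lambda(\pi)}\,\max_e\frac{|\langle M^{-1/2}x_e,\xi\rangle|}{\|x_e\|_{M^{-1}}}.$$
The maximum is over the absolute values of at most $AN2^D$ standard normal variables, so its expectation is $O(\sqrt\ell)$. By Lemma 2, the policies with $i(\pi)=i$ have a net of size at most $e^n$ and radius $O(2^i\sqrt{AN\ell/n})$ in the norm $\|\cdot\|_{M^{-1}}$. Let $\mathcal U$ be the union of these nets. ∎

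We now bound the regret, taking $\gamma=F(L)/(2T)$. Outside probes, $\pi_t$ has the posterior law of $\pi_t^*$ and is conditionally independent of the environment. Therefore
$$\mathcal R_T\le\gamma(D+1)T+\underbrace{\sum_t\mathbb E\langle g_{\pi_t^*},\nu_t\rangle}_{E_1}+\underbrace{\sum_t\mathbb E\sum_{i\in\mathcal I_t^*}\big(\mathbb E_t\bar c_t[i]-\bar c_t[i]\big)}_{E_2}.\tag{7}$$
The first term is $O(\ell F(L))$.

*The cost term.* Let $\lambda_{t,i}$ be the posterior probability that $i\in\mathcal I_t^*$, and let $v_{t,i}$ be the posterior variance of $\bar c_t[i]$. By the Cauchy–Schwarz inequality, $E_2\le\sum_{t,i}\mathbb E\sqrt{\lambda_{t,i}v_{t,i}}$.

Feature $i$ is bought with probability at least $\lambda_{t,i}/2$. By Lemma 1, round $t$ then yields information at least $\lambda_{t,i}v_{t,i}$ about the trajectory of $\bar c[i]$. The entropies of these $D$ trajectories sum to $O((D+\Upsilon)\ell)$. Hence
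$$E_2=O\big(\sqrt{DT(D+\Upsilon)\ell}\big)=O(\ell^{3/2}\sqrt{LT}).\tag{8}$$

*The reward term.* By (4), the Cauchy–Schwarz inequality, and Lemma 5 with $q=1$,
$$E_1=O\Big(\sqrt{\kappa\ell\min\{N,2^D\}ALT}\Big).$$
This finishes the proof if the second term attains the minimum in $F(L)$. It remains to treat $F(L)=(AL)^{2/5}T^{3/5}$.

Put $n_q=\sqrt\gamma\,Nq$. Let $q_0$ be the smallest dyadic $q\le1$ with $n_q\ge\ell$, or $q_0=1$ if there is none. In both cases, $n_{q_0}<2\ell$ and $q_0\ge1/N$. Decompose
$$\nu_t=\nu_t^{q_0}+\sum_{q_0\le q<1}(\nu_t^{2q}-\nu_t^q),$$
where the sum has $O(\ell)$ dyadic terms. By (4) and Lemma 5, the contribution of $\nu_t^{q_0}$ to $E_1$ is at most
$$\sqrt{AN}\sum_t\mathbb E\,s_t(q_0)=O\big(\ell\gamma^{-1/4}\sqrt{\kappa ALT}\big).$$

For an increment $\delta=\nu_t^{2q}-\nu_t^q$, take $\mathcal U$ from Lemma 7 with $n=n_q$. Then
$$\langle g_{\pi_t^*},\delta\rangle\le\min_{\pi\in\mathcal U}\|g_{\pi_t^*}-g_\pi\|_{M_t^{-1}}\|\delta\|_{M_t}+|\nu_t-\nu_t^q|_{\mathcal U}+|\nu_t-\nu_t^{2q}|_{\mathcal U}.$$
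Lemma 6 applies to the last two terms with $\beta=O(\gamma^{1/4})$. Combining it with (5) and $\sigma_t\le\sqrt{A/\gamma}\,s_t(1)$, we get
$$\mathbb E_t\langle g_{\pi_t^*},\delta\rangle\le O\big(\sqrt A\,\gamma^{-1/4}\big)\Big[\sqrt{\ell/q}\,\big(s_t(q)+s_t(2q)\big)+s_t(1)\Big].$$
By Lemma 5, this also sums over $t$ to $O(\ell\gamma^{-1/4}\sqrt{\kappa ALT})$. Adding the $O(\ell)$ contributions and using $\gamma=\frac12(AL/T)^{2/5}$ gives
$$E_1=O\big(\ell^2\gamma^{-1/4}\sqrt{\kappa ALT}\big)=O\big(\sqrt\kappa\,\ell^2(AL)^{2/5}T^{3/5}\big).$$
Together with (7), (8), and Appendix A, this proves the theorem. ∎

#### 3) Proof of Theorem 3

*Part (i).* Take $\mathcal X_0=\mathcal X$ and skip the initial probes. Now $\theta_t\in[0,N]$, and (2), (3), (7), and (8) remain valid. Since expected rewards are at most $1$, the Cauchy–Schwarz inequality gives
$$\langle g_\pi,\nu_t\rangle\le2\big\|\sqrt{\theta_t}-\sqrt{\mathbb E_t\theta_t}\big\|.$$
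For $q=1$, the probes alone contribute $(\gamma/A)\,\mathbb E_t\|\sqrt{\theta_t}-\sqrt{\mathbb E_t\theta_t}\|^2$ to (3). By (2), $E_1=O(\sqrt{AL\ell T/\gamma})$. Choose $\gamma=\frac12(AL/T)^{1/3}$ in (7).

*Part (ii).* We first write the equality function as a sparse combination of Boolean functions.

Let $Q\ge5$ be prime, and let $G$ be the set of $Q^5$ polynomials of degree at most $4$ over $\mathbb F_Q$. Write $\dot P$ for the derivative of $P$, and put
$$z(P)=\#\{x\in\mathbb F_Q:P(x)=\dot P(x)=0\},\qquad y(P)=z(P)\,\mathbb 1\{P\ne0\}.$$
Since $z(0)=Q$, for all $P,S\in G$ we have
$$\mathbb 1\{P=S\}=\frac{z(P-S)}Q-\frac{y(P-S)}Q.\tag{9}$$

The *first list* consists of the $Q^3$ Boolean functions
$$P\mapsto\mathbb 1\{P(x)=x_1,\ \dot P(x)=x_2\},\qquad x,x_1,x_2\in\mathbb F_Q.$$
For each $S$, the first term of (9) combines $Q$ of them with coefficient $1/Q$. Each function is used by $Q^3$ choices of $S$.

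For the second term, observe that
$$\sum_{a\in\mathbb F_Q}y(P-a)\le3\qquad\text{for all }P\in G.\tag{10}$$
If $P$ is constant, the sum is zero. Otherwise, it counts the roots of $\dot P$, a nonzero polynomial of degree at most $3$.

Let $Q'\in[Q,2Q)$ be a power of two. Let $\mathsf H$ consist of $Q$ columns of a $\pm1$ Hadamard matrix of order $Q'$, indexed by $\mathbb F_Q$. For each row $j$ and each $S_0\in G$ with zero constant term, define
$$Y_{S_0,j}(P)=\sum_{a\in\mathbb F_Q}\mathsf H_{ja}\,y(P-S_0-a).$$
The columns are orthogonal, so
$$y(P-S_0-a)=\frac1{Q'}\sum_j\mathsf H_{ja}Y_{S_0,j}(P).$$
By (10), each $Y=Y_{S_0,j}$ takes integer values in $[-3,3]$. Thus
$$Y=\sum_{i=1}^3\big(\mathbb 1\{Y\ge i\}-\mathbb 1\{Y\le-i\}\big).$$
The *second list* consists of these $6Q^4Q'$ indicators, counted with repetition. For each $S$, the second term of (9) combines $6Q'$ of them with coefficients $\pm1/(QQ')$. Each is used by $Q$ choices of $S$.

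Add two more lists, containing the complements of the functions in the first two. Let $\mu$ be the distribution that picks one of the four lists uniformly and then a uniform member $v$ of it. Let $w_S(v)$ be the coefficient of $v$ in the above expansion of (9), divided by $\mu(v)$. It is zero on the two added lists. Each $w_S$ has at most $13Q$ nonzero values, and
$$\mathbb E_\mu v(P)=\tfrac12,\qquad\mathbb E_\mu[w_S(v)v(P)]=\mathbb 1\{P=S\},\qquad\sum_Sw_S(v)^2\le576Q^7.\tag{11}$$
The last sum equals $Q^3(4Q^2)^2$ on the first list and $Q(24Q^3)^2$ on the second.

We now take a product of $m$ copies. Use $m$ groups of binary features, each indexed by $G$, together with the index feature. Thus $D=mQ^5+1$. Put $\zeta=1/(16m)$, and use the following states:

- One healthy state has probability $1/2$.
- For each group, one unhealthy state is zero on that group and one elsewhere. It has probability $(1/2-\zeta)/m$.
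- For each tuple $(v_1,\dots,v_m)$ of list members, one unhealthy state has value $v_i(P)$ at feature $P$ of group $i$. It has probability $\zeta\prod_i\mu(v_i)$.

Let $\mathcal G$ consist of the $K=Q^{5m}$ sets with exactly one feature from each group, and set $c=(1/2-\zeta)/(8m)$. By (1),
$$V(\mathcal I)=\tfrac58-c\big(2\,\#\{\text{groups missed by }\mathcal I\}+|\mathcal I|\big)-\tfrac\zeta4\,\eta(\mathcal I),$$
where $\eta(\mathcal I)$ is the $\mu^{\otimes m}$-probability that a tuple is all ones on $\mathcal I$. The bracket equals $m$ on $\mathcal G$ and is at least $m+1$ elsewhere. By (11), $\eta=2^{-m}$ throughout $\mathcal G$. Since $c-\zeta/4\ge1/(32m)$, condition (a) of Lemma 4 holds with $\Delta=1/(32m)$.

For $S=(S_1,\dots,S_m)\in\mathcal G$, let $f_S=\zeta^{-1}\prod_iw_{S_i}(v_i)$ on tuple states, and let $f_S=0$ elsewhere. By (11), condition (b) holds with $B=\zeta^{-2}(576Q^7)^m$. Each alternative changes at most $s=(13Q)^m$ mean rewards.

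Choose $\tau=K(B/\Delta)^2$. Lemma 4 gives regret at least $KB/(80\Delta)\ge Q^{12m}$ per block. Use $n=2|\mathcal X|$ blocks, each followed by $2s$ rounds in which we move to the next environment one mean reward at a time. Take
$$\Upsilon=2sn,\qquad T=n(\tau+2s).$$
Then $A|\mathcal X|\le\Upsilon\le T\le2^{O(D)}$. For an absolute constant $C$,
$$\Upsilon\le nC^mQ^m,\qquad T\le nC^mQ^{19m},\qquad\mathcal R_T\ge nQ^{12m}.$$
Consequently,
$$\frac{\mathcal R_T}{\Upsilon^{1-\alpha}T^\alpha}\ge\Big(\frac{Q^{11-18\alpha}}C\Big)^m.$$
Since $\alpha<11/18$, we can fix $Q$ so that the right side is at least $2^m$ for every $m$. The claim follows with $b=2^{1/(Q^5+1)}$. ∎

## References

[1] S. Ghoorchian, E. Kortukov, and S. Maghsudi, "Online learning with costly features in non-stationary environments," arXiv:2307.09388, 2023.

[2] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," COLT, 2019.

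[3] O. Atan and M. van der Schaar, "Data-driven online decision making with costly information acquisition," arXiv:1602.03600, 2016.

[4] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," COLT, 2021.

[5] J. Suk and S. Kpotufe, "Tracking most significant shifts in nonparametric contextual bandits," arXiv:2307.05341, 2023.

[6] W. Huleihel, S. Pal, and O. Shayevitz, "Learning user preferences in non-stationary environments," arXiv:2101.12506, 2021.

[7] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," ICML, 2014.

[8] B. Hao, T. Lattimore, and M. Wang, "High-dimensional sparse linear bandits," NeurIPS, 2020.

[9] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," JMLR, 2016.

[10] S. Dong and B. Van Roy, "An information-theoretic analysis for Thompson sampling with many actions," arXiv:1805.11845, 2018.

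[11] S. Min and D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[12] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering, and M. Skoglund, "Chained information-theoretic bounds and tight regret rate for linear bandit problems," arXiv:2403.03361, 2024.

[13] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," COLT, 2015.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," Séminaire d'Analyse Fonctionnelle, 1980–81.

[15] R. DeVore, "Deterministic constructions of compressed sensing matrices," Journal of Complexity, 2007.

[16] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[18] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, "The nonstochastic multiarmed bandit problem," SIAM Journal on Computing, 2002.
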